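# A smoothness threshold for adaptive nonlinear MPC of unknown incrementally ISS systems, with application to GRU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when exponential incremental Input-to-State Stability (δISS) allows a nonlinear plant to be controlled near-optimally without a given model. The plant evolves on a compact invariant set, and its order, dynamics and output map are unknown. Independent uniform disturbances may enter the dynamics, and the output is measured in white Gaussian noise. The costs are known, continuous functions of inputs and outputs, with at most quadratic growth. The answer depends on the growth of the bounds $M_r$ on the derivatives of order $r$ of the plant. If $\log M_r=o(r^2)$, which includes all analytic and Gevrey plants, then for every $\varepsilon>0$ a single adaptive predictive controller has regret $O(T^{1/2+\varepsilon})$ against the best causal output-feedback law for the true plant. No observability, controllability or excitation condition is needed. If instead $r^{-2}\log M_r\to\infty$, every controller has worst-case regret $T^{1-o(1)}$, already on second-order δISS plants. The positive result covers δISS Gated Recurrent Unit (GRU) networks of unknown size and weights. The controller solves stochastic optimal control problems exactly, and no computational efficiency is claimed.

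## 1 Introduction

Nonlinear Model Predictive Control (NMPC) is increasingly based on black-box models, notably recurrent neural networks. Bonassi, La Bella, Farina and Scattolini [1] showed that exponential δISS of the model suffices to design a stabilizing NMPC law without a terminal set, and they applied the design to GRUs. Their guarantee is nominal, since the plant is assumed to coincide with the model. A real plant has a different state, often of a different dimension, and guarantees under such a mismatch are identified as an open issue in [2]. It is therefore natural to ask whether δISS of the *plant* makes it possible to learn a model and control the plant almost as well as if it were known.

Existing answers require further structure. The adaptive NMPC of [3] uses a rollout cost like that of [1] and tolerates large uncertainty, but it needs a linear parametrization and noisy measurements of the whole state. The input–output scheme of [4] is stabilizing when the surrogate model is sufficiently accurate. Regret of order $\sqrt T$ is known, up to logarithms, for partially observed linear systems [5]. For nonlinear systems with measured state it has been obtained with known features [6], matched uncertainty [7], or persistent excitation [8]. Smooth autoregressive input–output models are treated in [9], with a model-based predictive controller as the benchmark. For finite partially observed decision processes with positive transition probabilities, the regret against the optimal policy is of order $T^{2/3}$ under invertibility assumptions [10], and nearly $\sqrt T$ with a known full-rank sensor [11].

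The present work treats nonlinear plants with hidden state, unknown order and no parametrization. The benchmark is the optimal causal output-feedback law. Under the noise and cost assumptions of Section 2, we show that the worst-case regret of δISS plants changes at derivative growth $e^{r^2}$. Below this scale it is essentially $\sqrt T$, as for linear plants. Above it, the regret is almost linear, although the plants are infinitely differentiable. The main step is to prove that, below the threshold, the optimal output predictors of all plants in a bounded class lie close to one linear space of small dimension. Exploration can then be limited to few directions, even when the plant is not identifiable.

Section 2 formulates the problem, and Section 3 gives the controller and its regret bound. Section 4 specializes the result to GRUs. Section 5 presents the lower bounds, and Section 6 concludes. The proofs are collected in the Appendix.

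### Notation

The Euclidean norm of $v$ is $\|v\|$, its transpose is $v'$, and $\circ$ is the Hadamard product. For $n\in\mathbb Z^d$ we set $\langle n\rangle=3+\|n\|_1$. The Fourier coefficients of a $2\pi$-periodic map $\Phi$ are $\hat\Phi_n$. The oscillation and the Lipschitz constant of $f$ are $\operatorname{osc}f$ and $\operatorname{Lip}f$. For probability measures, $W(\nu,\tilde\nu)=\sup\{\int f\,d(\nu-\tilde\nu):\operatorname{Lip}f\le1\}$. For densities, $H(q,\tilde q)=\|\sqrt q-\sqrt{\tilde q}\|_{L^2}$ is the Hellinger distance. TV and KL denote the total variation distance and the Kullback–Leibler divergence.

## 2 Control problem

The plant is
$$
x_{k+1}=\varphi(x_k,u_k,w_k),\qquad y_k=g(x_k)+v_k, \tag{1}
$$
with $x_k\in\mathbb R^{n_x}$ and $y_k\in\mathbb R^{n_y}$. The input belongs to a known compact set $\mathcal U\subseteq[-1,1]^{n_u}$. The disturbances $w_k$ are uniform on $\mathcal W=[-1,1]^{n_w}$, and the noises $v_k$ are zero-mean Gaussian with covariance $\sigma^2I$, $\sigma>0$. All of them are independent.

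The quantities $n_x,n_w,\varphi,g,\sigma$ and $x_0$ are unknown. Since $w_k$ enters through $\varphi$, its effect may be non-uniform, state dependent or degenerate. The deterministic dynamics of [1] correspond to $n_w=0$. We write $\omega_k=(u_k,w_k)$.

**Definition 1 (Exponential δISS [1]).** System (1) is exponentially δISS on an invariant set $\mathcal X$ if there are $\mu>0$, $\lambda\in(0,1)$ and $\gamma\in\mathcal K_\infty$ such that any two trajectories starting in $\mathcal X$, with inputs in $\mathcal U\times\mathcal W$, satisfy
$$
\|x_k-\tilde x_k\|\le\mu\lambda^k\|x_0-\tilde x_0\|+\gamma\Big(\max_{j<k}\|\omega_j-\tilde\omega_j\|\Big). \tag{2}
$$

**Assumption 1.** The plant is exponentially δISS on a compact invariant set $\mathcal X$, which is the closure of its interior and contains $x_0$.

**Assumption 2.** The maps $\varphi$ and $g$ are smooth on neighborhoods of $\mathcal X\times\mathcal U\times\mathcal W$ and $\mathcal X$, respectively. There, their partial derivatives of order $r$ are bounded by $M_r\ge1$, where $\log M_r=o(r^2)$.

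Real-analytic and Gevrey maps have $\log M_r=O(r\log r)$, so they satisfy Assumption 2.

### 2.1 Problem statement

A *controller* chooses $u_k\in\mathcal U$ as a measurable, possibly randomized, function of $y_0,\dots,y_k$. The stage costs $\ell_k(y,u)$ are known in advance and continuous, with $|\ell_k(y,u)|\le\bar\ell\,(1+\|y\|^2)$. This covers quadratic tracking of bounded references, economic costs and soft output constraints.

Let $J_T^\star$ be the infimum of the expected cost over $T$ steps among all controllers, including those designed with full knowledge of the plant and of $x_0$. The regret is
$$
\mathcal R_T=\mathbb E\sum_{k=0}^{T-1}\ell_k(y_k,u_k)-J_T^\star .
$$

**Problem 1.** Design a controller, without a model of the plant, whose regret grows as slowly as possible.

### 2.2 Proposed control architecture

The architecture consists of a bank of models, a state estimator for each model, and an NMPC law.

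*Models.* After an affine change of coordinates, $0\in\mathcal X\subseteq[-1,1]^{n_x}$. Multiply $\varphi$ and $g$ by Gevrey cut-off functions, whose $r$-th derivatives are at most $C^{r+1}(r!)^2$, and extend the products $2\pi$-periodically. The trajectories in $\mathcal X$ are unchanged, and Assumption 2 now holds globally. We regard $\Phi=(\varphi,g)$ as a periodic map of $d=n_x+n_u+n_w$ variables, and call $\theta=(\Phi,\sigma,\mathcal X)$ a *model*.

**Definition 2 (Model class).** For an integer $s\ge2$ and $a,\Gamma\ge1$, let $\mathcal P(s,a,\Gamma)$ contain the models such that:

- Assumption 1 holds with $\mu=s$ and $\lambda=1-1/s$;
- $n_x,n_w\le s$ and $1/s\le\sigma^2\le s$;
- $\Phi$ and its first partial derivatives have norm at most $s$;
- $\|\hat\Phi_n\|\le\Gamma\exp(-a\log^2\langle n\rangle)$ for all $n\in\mathbb Z^d$.

A *model class* $\mathcal P$ is a nonempty subset of $\bigcup_{s=2}^{\Gamma}\mathcal P(s,a_s,\Gamma)$, for some integer $\Gamma\ge2$ and numbers $a_s\ge1$.

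Each component of $\hat\Phi_n$, $n\ne0$, is at most $M_r\|n\|_\infty^{-r}$. Taking $r=\lceil2a\log\langle n\rangle\rceil$ gives the following fact.

> **(F)** A plant satisfying Assumptions 1 and 2 has an index $s$ such that, for every $a$, it belongs to $\mathcal P(s,a,\Gamma)$ for all large $\Gamma$.

From now on, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $\Gamma$, $(a_s)$, $n_u$, $n_y$, $\bar\ell$ and the exponents in the statement at hand.

The *cell* of radius $\eta$ with center $\theta^\circ\in\mathcal P\cap\mathcal P(s,a_s,\Gamma)$ consists of the models in this intersection that have the same dimensions as $\theta^\circ$ and satisfy $\sup\|\Phi-\Phi^\circ\|\le\eta$ and $|\sigma^2-(\sigma^\circ)^2|\le\eta$. A model class is bounded in $C^r$ for every $r$. A bounded set of $C^r$ functions of $d$ periodic variables has metric entropy $O(\eta^{-d/r})$ in the uniform norm [12]. Hence, for every $\iota>0$ and $\eta\in(0,1)$,
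$$
\mathcal P\text{ is covered by at most }\exp(C\eta^{-\iota})\text{ cells of radius }\eta. \tag{3}
$$
Fix $T=N^2$, with $N\ge2$ an integer. The bank $\Theta$ is the set of centers of such a cover with $\eta=T^{-8}$.

*State estimation.* Let $\mathcal N_\theta$ be the noise density of model $\theta$. If the state has law $\nu$, the output has density
$$
q_\theta(y\mid\nu)=\int\mathcal N_\theta(y-g(x))\,\nu(dx).
$$
The Bayes update $F_\theta(\nu,y,u)$ is the law of $\varphi(x,u,w)$, where $x$ has law proportional to $\mathcal N_\theta(y-g(x))\nu(dx)$ and $w$ is independent and uniform.

Let $L=\lceil\log^2T\rceil$. A *window* is a sequence $h=(y_j,u_j)_{0\le j<L}$, and $F_\theta(\nu,h)$ denotes the corresponding $L$ updates. With $\nu_0$ the point mass at the origin, the finite-memory predictor is
$$
q_\theta(y\mid h)=q_\theta\big(y\mid F_\theta(\nu_0,h)\big).
$$
A window is *typical* if $\sum_j\|y_j\|^2\le BL$, where $B=2\Gamma^2+8\Gamma(n_y+1)$. The next result plays the role of the observer convergence required in [1].

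**Proposition 1.** For every $\theta\in\mathcal P$, every typical window $h$ and all laws $\nu,\tilde\nu$ on $\mathcal X$,
$$
W\big(F_\theta(\nu,h),F_\theta(\tilde\nu,h)\big)\le Ce^{-cL}.
$$
A bound of the same form holds for the Hellinger distance between the two resulting output densities.

*Proof.* See Appendix A.2.

## 3 Proposed adaptive NMPC formulation

Time is divided into blocks $b=0,\dots,N-1$ of length $N$. At time $k=bN+t$, the finite horizon optimal control problem is to minimize, over output-feedback laws, the expected cost that a model predicts until the end of the block. There is no terminal cost or constraint. Its value satisfies $V^\theta_{b,N}=0$ and
$$
V^\theta_{b,t}(\nu)=\int\min_{u\in\mathcal U}\Big\{\ell_k(y,u)+V^\theta_{b,t+1}\big(F_\theta(\nu,y,u)\big)\Big\}\,q_\theta(y\mid\nu)\,dy. \tag{4}
$$
This is the standard dynamic programming recursion for imperfect state information [13, Ch. 10]. The update $F_\theta$ is continuous and $\mathcal U$ is compact, so the values are continuous and Borel minimizers exist. In general they may vary with $\nu$ by an amount proportional to $N$. Under δISS the variation is much smaller.

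**Proposition 2.** For all $\theta\in\mathcal P$ and all $b,t$, one has $\operatorname{osc}_\nu V^\theta_{b,t}(\nu)\le CL$.

*Proof.* See Appendix A.3.

For $k\ge L$, let $h_k$ be the window of data from times $k-L,\dots,k-1$. Call $k$ *regular* if $k\ge L$ and $h_k$ is typical. Set $\beta=\log(T^2|\Theta|)$. In block $b$ the controller proceeds as follows.

1. Compute $\mathcal L_b(\theta)=\sum\log q_\theta(y_k\mid h_k)$, summing over the regular $k<bN$. Retain the models
$$
\Theta_b=\{\theta\in\Theta:\ \mathcal L_b(\theta)\ge\max_\Theta\mathcal L_b-\beta\}.
$$
2. Select $\theta_b\in\Theta_b$ minimizing $V^\theta_{b,0}(\nu_0)$, and reset the estimator to $\nu_{bN}=\nu_0$.
3. At each time $k$ of the block, measure $y_k$ and apply a minimizer $u_k$ in (4) for $(\theta,\nu,y)=(\theta_b,\nu_k,y_k)$. Then set $\nu_{k+1}=F_{\theta_b}(\nu_k,y_k,u_k)$.

A selected model may fit all past data and still be wrong on the inputs that its own optimizer requests. The next result limits how often this can happen. It is used only in the analysis.

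**Proposition 3.** For $p\in(0,1/2]$ and $s\ge2$ there is $a^\star(p,s)\ge1$, independent of $\Gamma$, with the following property. Let $\mathcal P$ be a model class with $a_s\ge a^\star(p,s)$ for all $s$, and let $T\ge C$. Then there exist

- an integer $D\le CT^{3p}$,
- vectors $\alpha(\theta)\in\mathbb C^D$ with $\|\alpha(\theta)\|_\infty\le1$, and
- linear maps $\Psi(h):\mathbb C^D\to L^2(\mathbb R^{n_y})$ with columns of norm at most $C$,

such that, for all $\theta\in\mathcal P$ and all typical $h$,
$$
\big\|\sqrt{q_\theta(\cdot\mid h)}-\Psi(h)\alpha(\theta)\big\|_{L^2}\le 1/T. \tag{5}
$$

*Proof.* See Appendix A.4.

**Theorem 1.** Consider the noises and costs of Section 2, and let $\varepsilon\in(0,1/2)$.

(i) Let $\mathcal P$ be a model class with $a_s\ge a^\star(\varepsilon/4,s)$ for all $s$. For every $T=N^2$, the above controller satisfies $\mathcal R_T\le CT^{1/2+\varepsilon}$, uniformly over the plants in $\mathcal P$ and their initial states.

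(ii) There is a single controller, depending only on $\varepsilon$, $\mathcal U$, $n_y$ and the costs, such that
$$
\mathcal R_T=O\big(T^{1/2+\varepsilon}\big)\qquad\text{as }T\to\infty
$$
for every plant satisfying Assumptions 1 and 2. The implied constant depends on the plant.

*Proof.* See Appendix A.5.

The controller in (ii) knows neither the order of the plant nor $\mu$, $\lambda$, $\sigma$ or $(M_r)$. It needs the costs only $O(\sqrt T)$ steps ahead.

**Remark 1.** Suppose that $n_w=0$ and that $\bar y$ is the output of an equilibrium in $\mathcal X$ with input $\bar u\in\mathcal U$, as in [1]. For $\ell_k=\|y-\bar y\|^2$, the constant input $\bar u$ gives $J^\star_T\le n_y\sigma^2T+O(1)$. Theorem 1(ii) then yields
$$
\frac1T\sum_{k<T}\mathbb E\|g(x_k)-\bar y\|^2=O(T^{-1/2+\varepsilon}).
$$
Thus the average squared offset vanishes on the true plant, with no sign or rank condition on its steady-state gain.

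**Remark 2.** Several ingredients are borrowed. Favoring models with low optimal cost goes back to [14], and steps 1 and 2 are a form of the optimistic maximum likelihood method of [15]. The determinant argument in Appendix A.5 is standard for linear bandits [16]. Propositions 1 and 2 adapt Doeblin-type coupling arguments, as used in [17].

Proposition 3 is motivated by the fact that holomorphic maps nearly preserve the decay of Kolmogorov widths [18]. Holomorphy is not available here. The proof works instead in a $p$-normed version of the tensor algebra of [19], and uses the classical device of controlling compositions through the growth of exponentials [20]. The new point is that δISS bounds this growth by $\exp(K\log^2\langle n\rangle)$, uniformly in time.

## 4 Application to GRUs

Let the plant be a GRU with input $\omega_k=(u_k,w_k)$. With $\varsigma$ the logistic function, it reads
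$$
\begin{aligned}
x_{k+1}&=z_k\circ x_k+(1-z_k)\circ\tanh\big(W_r\omega_k+U_r(f_k\circ x_k)+b_r\big),\\
z_k&=\varsigma(W_z\omega_k+U_zx_k+b_z),\qquad f_k=\varsigma(W_f\omega_k+U_fx_k+b_f),\\
y_k&=U_ox_k+b_o+v_k .
\end{aligned} \tag{6}
$$
Define $\bar\varsigma_z=\varsigma(\|[W_z\ U_z\ b_z]\|_\infty)$, $\bar\varsigma_f=\varsigma(\|[W_f\ U_f\ b_f]\|_\infty)$ and $\bar\phi_r=\tanh(\|[W_r\ U_r\ b_r]\|_\infty)$. The set $\mathcal X=[-1,1]^{n_x}$ is invariant. By [21, Corollary 1] and [1, Proposition 1], the condition
$$
\|U_r\|_\infty\Big(\tfrac14\|U_f\|_\infty+\bar\varsigma_f\Big)+\frac{1+\bar\phi_r}{4(1-\bar\varsigma_z)}\|U_z\|_\infty<1 \tag{7}
$$
implies exponential δISS on $\mathcal X$, with $\mu=\sqrt{n_x}$ and a rate $\lambda<1$ that is continuous in the weights.

**Corollary 1.** With the noises and costs of Section 2, the controller of Theorem 1(ii) has regret $O(T^{1/2+\varepsilon})$ on every plant (6) that is exponentially δISS on $\mathcal X$, and in particular whenever (7) holds. Suppose moreover that the dimensions are known, and that the weights and $\sigma$ lie in a known compact set on which (7) holds and $\sigma>0$. Then Theorem 1(i) holds with a bank made only of such GRUs.

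*Proof.* The maps in (6) are jointly analytic in their arguments and weights. Cauchy's estimates give $M_r\le C^{r+1}r!$ on $(-2,2)^d$, uniformly on compact sets of weights. This proves Assumption 2. In the second case $\lambda$ is also bounded away from one, so (F) holds with common $s$ and $\Gamma$, and the family is a model class of the required kind. ∎

## 5 Worst-case examples

In this section $n_y=1$, $n_w=0$, $\sigma=1$, $x_0=0$ and $\ell_k(y,u)=(y-1)^2$. The controller may know $T$ and the family to which the plant belongs.

**Theorem 2.** Let $\mathcal U=[-1,1]$.

(i) For every $T\ge2$ and every controller, some plant $x_{k+1}=u_k$, $y_k=\kappa x_k+v_k$ with $|\kappa|\le1$ gives $\mathcal R_T\ge\sqrt T/8$.

(ii) Let $M_r\ge2$ satisfy $r^{-2}\log M_r\to\infty$. Consider the second-order plants that are exponentially δISS on $[-1,1]^2$ with $\mu=\sqrt2$ and $\lambda=1/2$, and whose partial derivatives of each order $r$ are bounded by $M_r$ on $(-2,2)^3$. Over this family,
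$$
\inf_{\text{controllers}}\ \sup_{\text{plants}}\ \mathcal R_T\ge T^{1-o(1)} .
$$

*Proof.* See Appendix A.6.

If the family in (ii) is defined instead with $\log M_r=o(r^2)$, a common cut-off makes (F) uniform over it. It also contains the plants in (i), padded with a second state that is reset to zero. Theorems 1(i) and 2 therefore give, for the same family and cost, and along $T=N^2$,
$$
\inf\sup\mathcal R_T=
\begin{cases}
T^{1/2+o(1)} & \text{if } r^{-2}\log M_r\to0,\\
T^{1-o(1)} & \text{if } r^{-2}\log M_r\to\infty .
\end{cases}
$$

The terminal cost of [1] is built on a stabilizing constant input. The existence of such an input cannot replace δISS in Theorem 1(i), even for polynomial plants.

**Proposition 4.** Let $\mathcal U=\{0,1\}\times[0,1]$. There is a family of polynomial plants on $[0,1]^2$, with bounded degrees and coefficients, such that the constant input $(0,0)$ brings every state to an equilibrium in one step, and yet every controller has worst-case regret at least $T-O(\sqrt T)$.

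*Proof.* See Appendix A.7.

## 6 Conclusions

Under the noise and cost assumptions of Section 2, an unknown exponentially δISS plant with $\log M_r=o(r^2)$ can be controlled from its outputs with regret $O(T^{1/2+\varepsilon})$. In the worst case, neither the exponent $1/2$ nor the scale $r^2$ can be improved. The result concerns what can be learned: the model bank is very large, and (4) is solved exactly. Open problems include efficient implementations, the exact exponent when $\log M_r$ is proportional to $r^2$, general noise laws, and hard output constraints.

## Appendix A. Proofs

### A.1 Preliminaries

We may assume $T\ge C$, since smaller horizons are covered by enlarging the constants. We use the standard inequalities [22, Sec. 2.4]
$$
\mathrm{TV}\le H,\qquad H^2\le\min\{2\,\mathrm{TV},\mathrm{KL}\},\qquad \mathrm{TV}\le\sqrt{\mathrm{KL}/2},\qquad 1-\mathrm{TV}\ge\tfrac12e^{-\mathrm{KL}}.
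$$
By the Cauchy–Schwarz inequality,
$$
\Big|\int f\,(q-\tilde q)\Big|\le H(q,\tilde q)\big(\|f\|_{L^2(q)}+\|f\|_{L^2(\tilde q)}\big). \tag{A.1}
$$
For models in $\mathcal P$ we have $\|y_k\|^2\le2\Gamma^2+2\|v_k\|^2$ and $\mathbb E\exp(\|v_k\|^2/(4\Gamma))\le2^{n_y/2}$. By Markov's inequality, under any controller a window is atypical with probability at most $e^{-L}$. Likewise, every $q_\theta(\cdot\mid\nu)$ gives mass at most $e^{-L}$ to $\{\|y\|^2>BL\}$, and its fourth moment is at most $C$.

### A.2 Proof of Proposition 1

Fix $h$ and a function $f$ on $\mathcal X$ with $\operatorname{Lip}f\le1$. Let $Q_{j,x}$ be the law of $(w_j,\dots,w_{L-1})$ with density proportional to $\prod_{i=j}^{L-1}\mathcal N_\theta(y_i-g(x_i))$, where the trajectory starts from $x_j=x$. Define $f_j(x)=\mathbb E_{Q_{j,x}}f(x_L)$, with $f_L=f$. Conditioning gives
$$
f_j(x)=\mathbb E_{Q_{j,x}}f_i(x_i),\qquad j\le i\le L. \tag{A.2}
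$$
The integral of $f$ against $F_\theta(\nu,h)$ is an average of $f_0$. It thus suffices to bound $\operatorname{osc}f_0$.

By (2), the logarithms of the unnormalized densities for $x$ and $\tilde x$ differ by at most $\Lambda_j\|x-\tilde x\|$, where
$$
\Lambda_j=C\sum_{i=j}^{L-1}\lambda^{i-j}(1+\|y_i\|).
$$
Hence $Q_{j,\tilde x}\ge\vartheta\,Q_{j,x}$, with $\vartheta=\exp(-2\Lambda_j\|x-\tilde x\|)$. Splitting off this common part in (A.2), and using (2) on it, gives
$$
|f_j(x)-f_j(\tilde x)|\le(1-\vartheta)\operatorname{osc}f_i+\vartheta\,\mu\lambda^{i-j}\|x-\tilde x\|\operatorname{Lip}f_i. \tag{A.3}
$$

Since $h$ is typical, $\sum_j\Lambda_j\le CL$. So there is a constant $\Lambda$ such that at least $L/2$ indices satisfy $\Lambda_j\le\Lambda$. Call these indices good. Let $\Delta=2\sqrt\Gamma$, which bounds the diameter of $\mathcal X$. Set $|f|_*=\max\{\operatorname{osc}f,\ \operatorname{Lip}f/(8\Lambda)\}$, and choose a constant integer $m\ge1$ with $\mu\lambda^m\le\min\{1/4,\ 1/(16\Lambda\Delta)\}$. For good $j$ and $i\ge j+m$, (A.3) yields
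$$
\operatorname{osc}f_j\le\big(1-\tfrac12e^{-2\Lambda\Delta}\big)|f_i|_*,\qquad \operatorname{Lip}f_j\le4\Lambda|f_i|_* .
$$
Thus $|f_j|_*\le(1-c)|f_i|_*$.

There are at least $L/(2m)-1$ good indices at distance at least $m$ from one another and from $L$. Iterate along them, starting from $|f_L|_*\le C$. Since (A.2) never increases the oscillation, $\operatorname{osc}f_0\le Ce^{-cL}$.

Finally, $x\mapsto\mathcal N_\theta(\cdot-g(x))$ is $C$-Lipschitz into $L^1$. Hence the output densities satisfy $H^2\le2\,\mathrm{TV}\le CW$. ∎

### A.3 Proof of Proposition 2

Drop the indices $\theta$ and $b$. Fix a feedback law and a disturbance sequence, and compare the laws of the output sequences from two initial states $x,\tilde x$. Along a given output sequence, the inputs coincide. The chain rule for KL and (2) therefore give
$$
\mathrm{KL}\le C\sum_{k\ge0}\lambda^{2k}\|x-\tilde x\|^2\le C\|x-\tilde x\|^2. \tag{A.4}
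$$
By convexity, this survives averaging over the disturbances. It also gives $\mathrm{KL}\le C$ for any two initial laws.

The cost of a block has $L^2$ norm at most $CN$. By (A.1) and (A.4), the expected cost of each feedback law is $CN$-Lipschitz in the initial state. Consequently
$$
|V_t(\nu)-V_t(\tilde\nu)|\le CN\,W(\nu,\tilde\nu). \tag{A.5}
$$

Let $S=\max_t\operatorname{osc}V_t$. If $t+L\ge N$, then $\operatorname{osc}V_t\le CL$. Otherwise, starting from $\tilde\nu$, apply for $L$ steps the law that is optimal for $\nu$, and act optimally afterwards. Let $P$ and $\tilde P$ be the laws of the resulting window under $\nu$ and $\tilde\nu$. Then
$$
V_t(\tilde\nu)-V_t(\nu)\le CL+\int V_{t+L}(F(\tilde\nu,h))\,d\tilde P-\int V_{t+L}(F(\nu,h))\,dP .
$$
The restriction of $\min\{P,\tilde P\}$ to typical windows has mass at least $\frac12e^{-C}-e^{-L}\ge c$. On this common part, the integrands differ by at most $CNe^{-cL}\le C$, by Proposition 1 and (A.5). The two remaining parts have equal mass and contribute at most $(1-c)S$. Therefore $S\le CL+(1-c)S$, which proves the claim. ∎

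### A.4 Proof of Proposition 3

**A tensor algebra.** Fix a cell of radius $\eta\le1$ with center $\theta^\circ\in\mathcal P(s,a,\Gamma)$. Let $\theta$ range over the cell, and $\omega$ over the sequences in $\mathcal U\times\mathcal W$. For a scalar or vector function $G(\theta,\omega)$, define
$$
[\![G]\!]=\inf\Big\{\sum_i\big(\sup|\alpha_i|\,\sup\|\psi_i\|\big)^p:\ G(\theta,\omega)=\sum_i\alpha_i(\theta)\psi_i(\omega)\Big\},
$$
where the $\alpha_i$ are complex scalar functions and the $\psi_i$ are Borel.

This quantity is countably subadditive, submultiplicative when one factor is scalar, and at least $\sup\|G\|^p$. Multiplication by a matrix $A(\omega)$ increases it by a factor of at most $\sup\|A\|^p$. For scalar $G$ with $[\![G]\!]\le1/2$ and numbers $|c_l|\le1$,
$$
\Big[\!\!\Big[\sum_{l\ge l_0}c_lG^l\Big]\!\!\Big]\le2[\![G]\!]^{l_0}. \tag{A.6}
$$
If $[\![e^{\mathrm iG}]\!]\le E$, with $E\ge1$, then
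$$
[\![e^{\mathrm iG}-1]\!]\le4E[\![G]\!],\qquad[\![e^{\mathrm iG}-1-\mathrm iG]\!]\le10E[\![G]\!]^2. \tag{A.7}
$$
Indeed, use (A.6) when $[\![G]\!]\le1/2$, and subadditivity otherwise.

Let $x_k(\theta,\omega)$ and $x_k^\circ(\omega)$ be the trajectories of $\theta$ and $\theta^\circ$ from the origin.

**Lemma 1.** There is $a^\star(p,s)$, independent of $\Gamma$, such that for $a\ge a^\star(p,s)$ and $\eta\le c$,
$$
[\![g(x_k)-g^\circ(x_k^\circ)]\!]\le C\eta^{p/2}\qquad\text{for all }k\ge0 .
$$

*Proof.* Let $x^j_k$ be the trajectory from the origin that uses $\varphi^\circ$ before time $j$ and $\varphi$ from time $j$ on. It is well defined because the maps are defined globally. We have $x_k^0=x_k$, and $x_k^j=x_k^\circ$ for $j\ge k$. Write $z_k^j=(x_k^j,\omega_k)$ and $z_k^\circ=(x_k^\circ,\omega_k)$. State vectors are padded with zeros when paired with $n\in\mathbb Z^d$.

*Step 1: short trajectories.* Let $\varrho=\lambda^{p/2}$, and let $J=J(n)$ be the least integer with $\langle n\rangle^p\varrho^J\le1/2$. We claim that
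$$
[\![e^{\mathrm in'z^j_k}]\!]\le C\exp(K\log^2\langle n\rangle)\qquad\text{if }0\le k-j\le J, \tag{A.8}
$$
where $K\ge1$ depends only on $p$, $s$ and $n_u$.

The function in (A.8) has the form $G_\theta(\xi)$, where $\xi=(x_j^\circ,\omega_j,\dots,\omega_k)$ depends only on $\omega$. The map $G_\theta$ is periodic in at most $D_1=(J+1)d$ variables. Put $r=\lceil(D_1+2)/p\rceil$. We bound the $r$-th derivative of $G_\theta$ in any one variable.

Let $B_l$ bound the $l$-th derivative of $\varphi$, as a multilinear map in the $\infty$-norm. We can take $B_1=sd$. Since $a\ge1$, for $2\le l\le r$ we can take
$$
B_l=\Gamma\sum_{m\in\mathbb Z^d}e^{-\log^2\langle m\rangle}\langle m\rangle^l\le Ce^{l^2/2}\le R^{l-1},\qquad R=Ce^r\ge1 .
$$
For a smooth curve $\zeta$, define at a given point $|\zeta|_\rho=\sum_{l=1}^r\rho^l\|\zeta^{(l)}\|_\infty/l!$. Composition of Taylor polynomials gives
$$
|\varphi(\zeta)|_\rho\le\sum_{l=1}^r\frac{B_l}{l!}|\zeta|_\rho^l\le2sd\,|\zeta|_\rho\qquad\text{whenever }|\zeta|_\rho\le1/R .
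$$
Take $\rho^{-1}=(2sd)^JR\langle n\rangle$. The chosen variable enters the trajectory once, with seminorm $\rho$, and then passes through $\varphi$ at most $J$ times. Hence $|n'z_k^j|_\rho\le1$ and $|G_\theta|_\rho\le e-1$. The $r$-th derivative is thus at most $2\,r!\,\rho^{-r}$.

It follows that the Fourier coefficient of $G_\theta$ with index $m\ne0$ is at most $2\,r!\,\rho^{-r}\|m\|_\infty^{-r}$, uniformly in $\theta$. The Fourier series separates $\theta$ from $\omega$. At most $(3t)^{D_1}$ indices have $\|m\|_\infty=t$, and $rp\ge D_1+2$. Therefore
$$
[\![G_\theta(\xi)]\!]\le1+2\cdot3^{D_1}\big(2\,r!\,\rho^{-r}\big)^p .
$$
Now $J$, $D_1$ and $r$ are $O(\log\langle n\rangle)$, with constants depending only on $p,s,n_u$. The number $\Gamma$ enters only through a factor $C^r$, which is at most $C\exp(\log^2\langle n\rangle)$. This proves (A.8).

Set $a^\star(p,s)=8K/p$, and let $E_n\ge1$ be twice the right-hand side of (A.8).

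*Step 2: the induction hypothesis.* Within the cell,
$$
\|\hat\Phi_n-\hat\Phi_n^\circ\|\le\min\{\eta,\,2\Gamma e^{-a\log^2\langle n\rangle}\}\le C\eta^{1/2}e^{-(a/2)\log^2\langle n\rangle}. \tag{A.9}
$$
Let $\Delta_k^j=x_k^j-x_k^{j+1}$. Since $\Delta^j_{j+1}=(\varphi-\varphi^\circ)(z_j^\circ)$, its Fourier series and (A.9) give $[\![\Delta_{j+1}^j]\!]\le\tau_0:=C\eta^{p/2}$. We prove by induction on $k$ that
$$
[\![\Delta^j_k]\!]\le2\mu^p\tau_0\,\varrho^{k-j-1}\qquad\text{for all }j<k. \tag{A.10}
$$
There is nothing to prove for $k=0$.

Let $\tau=2\mu^p\tau_0/(1-\varrho)$, and take $\eta$ so small that $\tau\le1$. If (A.10) holds at time $k$, summation gives
$$
[\![x_k^i-x_k^j]\!]\le\tau\varrho^{k-j},\qquad i\le j\le k. \tag{A.11}
$$
In particular, $[\![x_k^i-x_k^\circ]\!]\le\tau$. Given $n$, choose $j=\max\{i,k-J(n)\}$. Then $[\![n'(z^i_k-z_k^j)]\!]\le1/2$, so (A.6) and (A.8) imply
$$
[\![e^{\mathrm in'z_k^i}]\!]\le E_n\qquad\text{for all }i\le k,\ n\in\mathbb Z^d. \tag{A.12}
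$$

*Step 3: the induction step.* Assume (A.10) up to time $k$. At time $k+1$ the case $j=k$ is already known, so let $j<k$. Write $\Delta=\Delta_k^j$, $z=z_k^{j+1}$ and $A_k=\partial_x\varphi^\circ(z_k^\circ)$. Expanding in Fourier series gives $\Delta^j_{k+1}=A_k\Delta+e_k$, where
$$
\begin{aligned}
e_k={}&\sum_n\hat\varphi_n\,e^{\mathrm in'z}\big(e^{\mathrm in'\Delta}-1-\mathrm in'\Delta\big)+\sum_n(\hat\varphi_n-\hat\varphi^\circ_n)\,e^{\mathrm in'z}\,\mathrm in'\Delta\\
&+\sum_n\hat\varphi_n^\circ\,e^{\mathrm in'z_k^\circ}\big(e^{\mathrm in'(z-z_k^\circ)}-1\big)\,\mathrm in'\Delta .
\end{aligned}
$$
By (A.12), $[\![e^{\mathrm in'\Delta}]\!]\le E_n^2$. Using (A.7) and (A.9)–(A.12),
$$
[\![e_k]\!]\le C\Big(\sum_ne^{-(ap/2)\log^2\langle n\rangle}E_n^3\langle n\rangle^2\Big)\big([\![\Delta]\!]+\eta^{p/2}+\tau\big)[\![\Delta]\!]\le C\eta^{p/2}[\![\Delta]\!].
$$
The series converges because $ap/2\ge4K$. The same bound holds at times $j+1,\dots,k-1$, with the same constant.

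The matrices $A_t$ depend only on $\omega$, and $\|A_k\cdots A_{t+1}\|\le\mu\lambda^{k-t}$. This follows from (2) at interior points of the invariant set of $\theta^\circ$, and at the other points by continuity. Since $\lambda^p=\varrho^2$, variation of constants gives
$$
\begin{aligned}
[\![\Delta^j_{k+1}]\!]&\le\mu^p\varrho^{2(k-j)}\tau_0+\sum_{t=j+1}^k\mu^p\varrho^{2(k-t)}\,C\eta^{p/2}\,2\mu^p\tau_0\varrho^{t-j-1}\\
&\le\mu^p\tau_0\varrho^{k-j}\big(1+C\eta^{p/2}\big).
\end{aligned}
$$
For $\eta\le c$ this is (A.10) at time $k+1$.

Finally,
$$
g(x_k)-g^\circ(x^\circ_k)=\sum_n(\hat g_n-\hat g_n^\circ)e^{\mathrm in'z_k^0}+\sum_n\hat g^\circ_ne^{\mathrm in'z_k^\circ}\big(e^{\mathrm in'(z_k^0-z^\circ_k)}-1\big),
$$
and the lemma follows from (A.7), (A.9), (A.11) and (A.12). ∎

**From trajectories to predictors.** Enlarge the second variable of $[\![\cdot]\!]$ to $(h,y_L,w)$, with $h$ typical and $\|y_L\|^2\le BL$. For $m\in\{L-1,L\}$, let
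$$
Z^m_\theta=\mathbb E_w\prod_{j=0}^m\mathcal N_\theta(y_j-g(x_j)),\qquad S^m=\sum_{j=0}^m\log\frac{\mathcal N_\theta(y_j-g(x_j))}{\mathcal N_{\theta^\circ}(y_j-g^\circ(x_j^\circ))}.
$$
Then $q_\theta(y_L\mid h)=Z_\theta^L/Z_\theta^{L-1}$. With $e=g(x_j)-g^\circ(x_j^\circ)$ and $\zeta=y_j-g^\circ(x_j^\circ)$, the $j$-th term of $S^m$ equals
$$
\frac{2\zeta'e-e'e}{2\sigma^2}+\frac{\|\zeta\|^2}{2}\Big(\frac1{(\sigma^\circ)^2}-\frac1{\sigma^2}\Big)-n_y\log\frac\sigma{\sigma^\circ}. \tag{A.13}
$$
Here $\zeta$ does not depend on $\theta$, and $\|\zeta\|^2\le CL$. By Lemma 1, $[\![S^m]\!]\le CL^2\eta^{p/2}$. Choose $\eta=cL^{-4/p}$ so that this is at most $1/4$. Then $[\![e^{S^m}-1]\!]\le1/2$ by (A.6).

The ratio $Z_\theta^m/Z^m_{\theta^\circ}$ is the average of $e^{S^m}$ under the posterior law of $w$ in model $\theta^\circ$. That law does not depend on $\theta$, so the average acts only on the factors $\psi_i$. Hence $[\![Z_\theta^m/Z^m_{\theta^\circ}-1]\!]\le1/2$. Applying (A.6) to the binomial series with exponents $\pm1/2$ gives
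$$
\big[\!\big[\sqrt{q_\theta/q_{\theta^\circ}}\,\big]\!\big]\le4 .
$$

We may therefore write $\sqrt{q_\theta/q_{\theta^\circ}}=\sum_i\alpha_i(\theta)\psi_i(h,y_L)$, where $|\alpha_i|\le1$ and the numbers $t_i=\sup|\psi_i|$ are nonincreasing, with $\sum t_i^p\le5$. Then $t_i\le(5/i)^{1/p}$ and
$$
\sum_{i>D_0}t_i\le5\,t_{D_0}^{1-p}\le5^{1/p}D_0^{-(1-p)/p}.
$$
This is at most $1/(2T)$ for some $D_0\le CT^{2p}$. Take as columns the functions $\sqrt{q_{\theta^\circ}(\cdot\mid h)}\,\psi_i(h,\cdot)$, $i\le D_0$, set to zero where $\|y_L\|^2>BL$. The resulting $L^2$ error on the cell is at most $1/(2T)+e^{-L/2}\le1/T$.

By (3) with $\iota=p/16$, at most $\exp(C\sqrt{\log T})\le CT^p$ cells cover $\mathcal P$. Collect their columns, assign each model to one cell containing it, and set its other coefficients to zero. This proves (5). ∎

### A.5 Proof of Theorem 1

*Part (i).* Let $p=\varepsilon/4$. Let $\theta^\star$ be the plant, and let $\bar\theta\in\Theta$ be the center of a cell of radius $T^{-8}$ containing it. Denote by $q_k^\star$ the true conditional density of $y_k$ given the past data.

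*Step 1: the bank contains an accurate model.* By Lemma 1, the noise-free outputs of $\theta^\star$ and $\bar\theta$ from the origin differ by at most $CT^{-4}$, for all inputs and disturbances. Under any feedback law, their output sequences over a block thus have $\mathrm{KL}\le CNT^{-8}$. By (A.1) and Proposition 2,
$$
V^{\bar\theta}_{b,0}(\nu_0)\le V_b^{\min}+CL,\qquad V_b^{\min}:=\inf_\nu V^{\theta^\star}_{b,0}(\nu). \tag{A.14}
$$
For typical $h$ and $\|y\|^2\le BL$, (A.13) shows that the logarithms of $q_{\theta^\star}(y\mid h)$ and $q_{\bar\theta}(y\mid h)$ differ by at most $CLT^{-4}$. Together with the tail bound in A.1 and Proposition 1, this gives
$$
H\big(q^\star_k,\,q_{\bar\theta}(\cdot\mid h_k)\big)\le CT^{-3}\qquad\text{at regular times}. \tag{A.15}
$$

*Step 2: retained models fit the past.* At regular times let $H_k(\theta)=H(q_\theta(\cdot\mid h_k),q_{\bar\theta}(\cdot\mid h_k))$, and set $H_k(\theta)=0$ otherwise. Let $\bar P$ be the law under which $y_k$ has conditional density $q_{\bar\theta}(\cdot\mid h_k)$ at regular times and $q_k^\star$ at the others. By (A.15), its total variation distance from the true law is at most $CT^{-2}$.

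Let $S_k(\theta)$ be the sum of $\log(q_\theta/q_{\bar\theta})(y_j\mid h_j)$ over the regular $j<k$. Under $\bar P$, both
$$
e^{S_k(\theta)}\qquad\text{and}\qquad\exp\Big(\tfrac12S_k(\theta)+\tfrac12\sum_{j<k}H_j(\theta)^2\Big)
$$
are nonnegative supermartingales starting at one. For the second, use $\int\sqrt{q\tilde q}=1-H^2/2$. By the maximal inequality, both stay below $e^\beta$ for all $k$ and all $\theta\in\Theta$, except with $\bar P$-probability $2T^{-2}$. Hence, on an event $\mathcal E$ of true probability at least $1-CT^{-2}$,
$$
\bar\theta\in\Theta_b\qquad\text{and}\qquad\sum_{k<bN}H_k(\theta_b)^2\le3\beta\qquad\text{for all }b. \tag{A.16}
$$
By (3), $\beta\le CT^p$.

*Step 3: selected models predict well on average.* Work on $\mathcal E$. Let $\zeta_b=\alpha(\theta_b)-\alpha(\bar\theta)$. Let $G_b$ be the sum of $\Psi(h_k)^*\Psi(h_k)$ over the regular times of block $b$, and let $Y_b=I+\sum_{i<b}G_i$. By (5), $H_k(\theta_b)$ and $\|\Psi(h_k)\zeta_b\|_{L^2}$ differ by at most $2/T$ at every regular time. Thus (A.16) gives
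$$
\zeta_b^*Y_b\zeta_b\le\beta_1:=4D+6\beta+8 .
$$
Put $d_b=\log\det Y_{b+1}-\log\det Y_b\ge0$. Then $G_b\preceq(e^{d_b}-1)Y_b$. Also $\operatorname{tr}Y_N\le D(1+CT)$, so $\sum_bd_b\le D\log(1+CT)$.

At most $D\log(1+CT)$ blocks have $d_b>1$, and in each of them $\sum_kH_k(\theta_b)\le2N$. In any other block, the Cauchy–Schwarz inequality gives $\sum_kH_k(\theta_b)\le\sqrt{2N\beta_1d_b}+2N/T$. Summing over the blocks and applying it once more,
$$
\sum_b\ \sum_{k\text{ in block }b}H_k(\theta_b)\le CT^{1/2+3p}\log T. \tag{A.17}
$$

*Step 4: from prediction to cost.* Let $f_k(y)$ be the minimum in (4) for $\theta_b$ and $\nu_k$. Telescoping the values over block $b$ gives
$$
\mathbb E\sum_k\ell_k(y_k,u_k)=\mathbb E\,V_{b,0}^{\theta_b}(\nu_0)+\mathbb E\sum_k\int f_k\,\big(q_k^\star-q_{\theta_b}(\cdot\mid\nu_k)\big)\,dy .
$$
By Proposition 2, $f_k$ differs from a constant by at most $C(L+\|y\|^2)$. By (A.1), each integral is at most $CL\,H(q_k^\star,q_{\theta_b}(\cdot\mid\nu_k))$.

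If $k$ is regular and $k\ge bN+L$, this distance is at most $H_k(\theta_b)+CT^{-3}$, by Proposition 1 and (A.15). The expected total number of other times is at most $NL+Te^{-L}$, and the distance never exceeds $2$. On $\mathcal E$, the choice of $\theta_b$ and (A.14) give $V^{\theta_b}_{b,0}(\nu_0)\le V_b^{\min}+CL$. The complement of $\mathcal E$ contributes at most $C$ in total. Using (A.17), for every $m\le N$,
$$
\mathbb E\sum_{k<mN}\ell_k(y_k,u_k)\le\sum_{b<m}V_b^{\min}+CT^{1/2+\varepsilon}. \tag{A.18}
$$
Conditioning on the information available at the start of a block shows that every controller pays at least $V_b^{\min}$ in it, in expectation. Taking $m=N$ proves (i).

*Part (ii).* The classes $\mathcal P_\Gamma=\bigcup_{s=2}^\Gamma\mathcal P(s,a^\star(\varepsilon/8,s),\Gamma)$ increase with $\Gamma$. By (F), their union contains every plant satisfying Assumptions 1 and 2. Let $C_\Gamma$ be the constant in (A.18) for $\mathcal P_\Gamma$ and exponent $1/2+\varepsilon/2$.

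Restart the controller in epochs of length $4^j$, $j\ge1$. In epoch $j$, use the largest $\Gamma\le j$ with $C_\Gamma\le j$, or $\Gamma=2$ if there is none. These indices tend to infinity, so the plant belongs to the class in all but finitely many epochs.

In each of the later epochs, (A.18) applies conditionally on the initial state, with excess at most $j\,4^{j(1/2+\varepsilon/2)}$. The earlier epochs contribute a constant, and a final incomplete block contributes $O(\sqrt T)$. Summing gives $\mathcal R_T=O(T^{1/2+\varepsilon})$. ∎

### A.6 Proof of Theorem 2

The expected stage cost is $1+\mathbb E(1-g(x_k))^2$.

*Part (i).* Take $\kappa=\pm\kappa_0$, with $\kappa_0=1/(2\sqrt T)$. The excess cost at time $k+1$ is at least $\kappa_0(1\mp u_k)$. The two output laws have $\mathrm{KL}\le2\kappa_0^2T=1/2$, so $\mathrm{TV}\le1/2$, and the two expectations of $u_k$ differ by at most one. The two regrets therefore sum to at least $(T-1)\kappa_0\ge\sqrt T/4$.

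*Part (ii).* We build a smooth, contracting version of the combination locks used in reinforcement learning [23]. In this proof, $C$ depends only on $(M_r)$. Fix a Gevrey function $\chi:\mathbb R\to[0,1]$, equal to one on $[-\frac14,\frac14]$ and to zero outside $(-\frac12,\frac12)$. It satisfies $|\chi^{(r)}|\le e^{Cr^2}$. For large $T$, set
$$
m=\big\lceil\sqrt{\log_2(2T)}\,\big\rceil,\qquad\eta=2^{-m},\qquad\kappa=\frac{2^{-m}}{4m},\qquad\rho=2^{-m-1}\kappa^2 .
$$
A *key* is a sequence $a_j\in\{j/m+i\kappa:\ 0\le i<2^m\}$, $j=0,\dots,m-1$. There are $2^{m^2}\ge2T$ keys. With $j^-=(j-1)\bmod m$, define
$$
A(\xi,u)=\sum_{j=0}^{m-1}\chi(m\xi-j^-)\,\chi(mu-j)\,\big(1-(u-a_j)^2\big).
$$
At most one term is nonzero, so $0\le A\le1$. The plant is
$$
\xi_{k+1}=u_k,\qquad z_{k+1}=\tfrac12\big(z_k+\eta A(\xi_k,u_k)\big),\qquad g(\xi,z)=g_0\,\chi\Big(\frac{\eta-z}{\eta\rho}\Big),
$$
where $g_0=\min\{1,\ \inf_rM_r(\eta\rho)^r/\sup|\chi^{(r)}|\}$.

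*The plant belongs to the family.* The derivatives of order $r$ of $\eta A$ are at most
$$
2^{-m}(Cm)^re^{Cr^2}\le2^{-m}e^{C\log^2m}e^{(C+1)r^2}.
$$
For large $m$, this is at most $M_r$ for every $r$, and at most one for $r=1$. The bounds on $g$ hold by the choice of $g_0$. The square $[-1,1]^2$ is invariant. For equal inputs and $k\ge1$, two trajectories satisfy $\xi_k=\tilde\xi_k$ and
$$
|z_k-\tilde z_k|\le2^{-k}\big(|z_0-\tilde z_0|+|\xi_0-\tilde\xi_0|\big).
$$
Different inputs add a term linear in their distance. Hence (2) holds with $\mu=\sqrt2$ and $\lambda=1/2$.

*The reward is not too small.* We have $\log(1/(\eta\rho))\le Cm$. For every $K$ there is $C_K\ge0$ such that $\log(M_r/\sup|\chi^{(r)}|)\ge Kr^2-C_K$ for all $r$. Therefore
$$
\log(1/g_0)\le C_K+\sup_r(Cmr-Kr^2)\le C_K+\frac{C^2m^2}{4K}.
$$
Since $K$ is arbitrary, $\log(1/g_0)=o(m^2)$. That is, $g_0=T^{-o(1)}$.

*The reward is hidden.* Starting from $z_0=0$,
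$$
\frac{\eta-z_k}\eta=2^{-k}+\sum_{i=1}^k2^{-i}\big(1-A(\xi_{k-i},u_{k-i})\big).
$$
If $g(x_k)\ne0$, this quantity is less than $\rho/2$. Then $k>m+1$, and $1-A(u_{k-i-1},u_{k-i})<\kappa^2/4$ for $i=1,\dots,m$. So the last $m$ inputs visit all the intervals $|mu-j|<\frac12$ in cyclic order, and the input in interval $j$ is at distance less than $\kappa/2$ from $a_j$. Thus, for a given input sequence and time, at most one key gives $g(x_k)\ne0$.

Run the controller on the data $y_k=v_k$. Along each run, at most $T$ keys would produce a nonzero output at some time. Hence some key does so with probability at most $1/2$. Couple the plant having this key with that run, using the same noise and randomization. The two runs coincide until the first nonzero $g(x_k)$. So, with probability at least $1/2$, this plant has $g(x_k)=0$ for all $k<T$.

In contrast, the input $u_k=a_{k\bmod m}$ gives $g(x_k)=g_0$ for all $k\ge Cm$. Since $0\le g\le g_0\le1$,
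$$
\mathcal R_T\ge(2g_0-g_0^2)(T/2-Cm)=T^{1-o(1)}. \qquad ∎
$$

### A.7 Proof of Proposition 4

For $a,\eta\in[0,1]$ and $u=(u^{(1)},u^{(2)})$, let $g(\xi,z)=\xi z$ and
$$
\begin{aligned}
\xi_{k+1}&=u^{(1)}_k\xi_k(2-\xi_k)+(1-u^{(1)}_k)\,\eta,\\
z_{k+1}&=u^{(1)}_kz_k^2+(1-u^{(1)}_k)\big(1-(u^{(2)}_k-a)^2\big).
\end{aligned}
$$
The square $[0,1]^2$ is invariant, and any input with $u^{(1)}=0$ resets the state in one step. Take $\eta=T^{-4}$.

Before the first reset, $g=0$. After a reset with input $(0,\bar u)$ and $j$ further steps without reset,
$$
\xi\le\min\{1,2^j\eta\},\qquad z\le\exp\big(-2^j(\bar u-a)^2\big).
$$
Hence $\int_0^1g(x_k)\,da\le\sqrt{\pi\eta}$ for every input sequence.

Let $P_0$ be the law of the data when $y_k=v_k$, and $P_a$ their law for the plant with parameter $a$. By the previous bound, some $a$ satisfies $\mathbb E_{P_0}\sum_{k<T}g(x_k)\le2/T$, where $x_k$ is the state of that plant under the applied inputs. Then $\mathrm{KL}(P_0\|P_a)\le1/T$, so $\mathbb E_{P_a}\sum_{k<T}g(x_k)=O(\sqrt T)$. The controller's expected cost is at least $2T-O(\sqrt T)$.

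The input $(0,a)$, followed by $(1,0)$ forever, gives $z_{j+1}=1$ and $\xi_{j+1}=1-(1-\eta)^{2^j}$. Its expected cost is $T+O(\log T)$, which proves the claim. ∎
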